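# Fundamental Limits of Deep ReLU Classifiers Trained with Gradient Descent: Inconsistency at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learning method is universally consistent if its testing error approaches the Bayes error under every data distribution. Holzmüller and Steinwart showed that least-squares gradient descent from the standard He initialization lacks this property for rectified linear unit (ReLU) networks with one hidden layer. This paper proves inconsistency at every depth. We first show that, for a class of training sets and an explicit interval of step sizes, a deep network remains affine on the data forever with probability tending to one. This holds for the squared, logistic, and squared hinge losses, however wide the network is. We then consider least-squares training on $N$ samples with any widths $m\le N^{1-\epsilon}$ and any prescribed step sizes $O(1/m)$. We construct a noiseless classification problem on which, along a sequence of sample sizes, every iterate has testing error at least $1/2-\epsilon$ with probability tending to one. The main tool is an anti-concentration bound for trained pre-activations that allows activation patterns to change.

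**Index Terms**—Deep learning theory, ReLU networks, gradient descent, universal consistency, fundamental limits.

## 1 Introduction

### 1.1 Related Works

Universal consistency is a basic statistical requirement for a classifier [2]. Neural networks meet it when the empirical risk is minimized exactly [3]. For gradient descent (GD), consistency results exist for early-stopped shallow networks [4] and for specially initialized deep sigmoid networks [5]. Global convergence theorems for wide deep networks [6], [7] assume that no two inputs point in the same direction, so they do not cover all distributions.

The common He initialization [8] draws Gaussian weights and sets the biases to zero. A network initialized in this way can be dead from the start [9], [10], which leads to non-convergence results [11]. With $L$ hidden layers of width $m$, however, that event has probability at most $L2^{-m}$. It is no obstacle when the width grows at fixed depth.

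A different obstacle is that zero biases place every kink of a scalar-input network at the origin [12]. Holzmüller and Steinwart [13], whose work is the closest to ours, proved that GD on a network with one hidden layer can fail to move these kinks to the data. The network then performs linear regression for all time. We adopt three of their ideas: data whose best affine fit has almost no intercept, an affine reference iteration, and the separation of a fast slope from a slow intercept.

### 1.2 Motivation and Context

To our knowledge, the result of [13] has not been extended beyond one hidden layer. Its proof shows that no neuron ever changes its activation pattern. A count of scales explains why depth is a difficulty. The smallest of $m$ Gaussian pre-activations has size about $1/m$. Fitting the slope moves first-layer pre-activations by about $m^{-3/2}$, but moves those of later layers by about $m^{-1/2}$. About $\sqrt m$ neurons per layer are therefore within reach of zero, and a single one that lands too close to zero can put a kink among the data.

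Our setting is close to that of Getu, Kaddoum, and Bennis [1]. They write a deep scalar-input classifier as a product of weight matrices and activation matrices, and split its trained weights into a Gaussian initial part and accumulated updates. They use this split to study coin-tossing limits of the testing error without knowing the law of the updates. A similar split appears in our analysis of each hidden neuron. The updates depend on the Gaussian part, but we prove that this dependence is weak once the neuron's own activation history is fixed. The trained pre-activation then inherits the anti-concentration of its initial value. No theorem of [1] is used.

### 1.3 Contributions

1. We prove an anti-concentration bound for the pre-activations of a deep network during training.
2. We show that, at every depth, GD can keep an arbitrarily wide network affine on the data and converge to a spurious local minimum.
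3. We deduce that deep ReLU classifiers trained by GD are not universally consistent, whatever the stopping rule.

Section 2 gives the setup and Section 3 states the problems. Section 4 presents the results and Section 5 concludes. The theorems are proved in the supplementary material.

*Notation*: $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf e_i$ is a standard basis vector, and $\sigma(z)=\max(z,0)$ acts entrywise. A bar denotes a sample average, as in $\overline{x^2}$. Superscripts $t$ and $r$ denote iterations. The positive constants $c,C$ depend only on the parameters fixed in the theorem at hand. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le \exp((\ln\ln m)^C)\,Y$. This factor is $m^{o(1)}$.

## 2 Prelude and System Setup

### 2.1 Prelude

**Definition 1 (ReLU network).** A network with $L\ge1$ hidden layers of width $m$, and $K=L+1$ layers in total, maps $x\in\mathbb R$ to $\Phi(x)$ by
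$$
\phi_0=x,\qquad \phi_k=\sigma(W_k\phi_{k-1}+b_k)\quad(1\le k\le L),\qquad \Phi(x)=W_K\phi_L+b_K .
$$
Under *He initialization*, all biases are zero and all weights are independent. The entries of $W_1$ are $\mathcal N(0,2)$, and those of $W_2,\dots,W_K$ are $\mathcal N(0,2/m)$.

**Definition 2 (Admissible loss).** A convex differentiable function $\ell$ is *admissible* if $\ell'$ is 1-Lipschitz, $\ell$ is twice continuously differentiable near $0$, and $\ell''(0)=1$.

**Remark 1.** The squared loss $\frac12(1-z)^2$, the squared hinge loss $\frac12\sigma(1-z)^2$, and the logistic loss $4\ln(1+e^{-z})$ are admissible. Their constant factors only rescale the step size.

### 2.2 System Setup

Given a training set $\{(x_n,y_n)\}_{n=1}^N$ with $y_n\in\{-1,1\}$, all weights and biases $\theta$ are trained from He initialization by
$$
\theta^{t+1}=\theta^t-\eta\,\nabla_\theta\,\overline{\ell(y\Phi^t(x))}. \tag{1}
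$$

We split each pre-activation into a slope $u$ and an offset $v$. Put $s_0=1$, $z_0=0$, and
$$
u_k=W_ks_{k-1},\quad v_k=W_kz_{k-1}+b_k,\quad D_k=\operatorname{diag}(\mathbb I\{u_k>0\}),\quad s_k=D_ku_k,\quad z_k=D_kv_k .
$$
We call the diagonal entries of $D_k$ *gates*. The output slope and intercept are $p=u_K$ and $q=v_K$. The backward vectors are $\delta_K=1$ and $\delta_k=D_kW_{k+1}^\top\delta_{k+1}$. Finally, let
$$
R(p,q)=\overline{\ell(y(px+q))},\qquad S=\overline{x^2},\qquad \kappa=\eta LmS .
$$

## 3 Problem Formulation

### 3.1 Problem for a Given Training Set

The following lemma gives a condition under which no kink reaches the data.

**Lemma 1.** *Suppose that all $x_n\ge1/B$ for some $B>0$, and that*
$$
B|v_i^t|<|u_i^t|\quad\text{for every hidden neuron } i. \tag{2}
$$
*Then $\Phi^t(x)=p^tx+q^t$ for all $x\ge1/B$. With $(g_t,h_t)=\eta\nabla R(p^t,q^t)$, step (1) reads*
$$
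W_k^{t+1}=W_k^t-\delta_k^t\,(g_ts_{k-1}^t+h_tz_{k-1}^t)^\top,\qquad b_k^{t+1}=b_k^t-h_t\delta_k^t. \tag{3}
$$

*Proof.* By induction over the layers, the pre-activation of neuron $i$ at $x\ge1/B$ is $u_ix+v_i$. By (2), it is nonzero and has the sign of $u_i$. The chain rule gives (3). ∎

**Problem 1.** Can a wide network with $L\ge2$ remain affine on the data throughout training, with high probability?

### 3.2 Problem for Sampled Training Sets

For i.i.d. data, the testing error is $P_e(\Phi)=\mathbb P(y\Phi(x)\le0)$. A training method specifies widths $m_N$, step sizes $\eta_N$, and a possibly data-dependent stopping rule. It is *universally consistent* if, under every distribution, its testing error converges in probability to the Bayes error [2].

**Problem 2.** Can additional hidden layers make (1) universally consistent, for sublinear widths and step sizes $O(1/m_N)$?

## 4 Asymptotic Performance Limits

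### 4.1 Performance Limits on a Given Training Set

**Theorem 1.** *Fix $L\ge1$, $B\ge1$, $\tau\in(\frac12,1]$, and $0<\lambda_0<2^{-2\tau/(2\tau-1)}$. Suppose that all $x_n\ge1/B$, that $|\kappa-1|\le\lambda_0$, and that $R$ has a minimizer $(p^\star,q^\star)$ with $|q^\star|\le m^{-\tau}$. Suppose also that either*

1. *$\ell$ is the squared loss and $|p^\star|\le B$; or*
2. *$\ell$ is a fixed admissible loss, all $x_n\le B$, and $|p^\star|\le m^{-\tau}$.*

*Then the following holds with probability $1-o(1)$ as $m\to\infty$, uniformly over such training sets and step sizes. Every iterate $\Phi^t$ is affine on $[1/B,\infty)$, and $\theta^t$ converges to a local minimum of the training loss whose value is $\min R$.*

*Proof.* See Part A of the supplementary material. ∎

**Remark 2.** For $\tau=1$, every fixed $\kappa\in(3/4,5/4)$ is allowed. The curvature of the squared loss in the slope direction is $(1+o(1))LmS$. Thus $\kappa=1$ is the classical choice of step size, the reciprocal of the curvature.

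**Remark 3.** Over-parameterization does not help. Inputs $1,2,3,4$ with labels $+,-,-,+$ have $p^\star=q^\star=0$. An arbitrarily wide deep network therefore converges to zero on these four points, although it can interpolate them.

### 4.2 Testing Performance Limits

**Theorem 2.** *Fix $L\ge1$ and $\epsilon\in(0,\frac12)$, and use the squared loss. Let $m_N\le N^{1-\epsilon}$ and $0<\eta_N=O(1/m_N)$ be any deterministic sequences. There is a distribution on $\mathbb R\times\{-1,1\}$ with Bayes error zero such that*
$$
\limsup_{N\to\infty}\ \mathbb P\Big(\inf_{t\ge0}P_e(\Phi^t)\ge\tfrac12-\epsilon\Big)=1 .
$$
*If $\limsup_N\eta_Nm_N>0$, the input can be taken uniform on a bounded interval, and the statement holds for every admissible loss.*

*Proof.* See Part B of the supplementary material. ∎

**Remark 4.** Theorem 2 answers Problem 2 negatively. The infimum covers all iterations, so neither early stopping nor unlimited training takes the classifier much beyond coin tossing.

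**Remark 5.** When $\eta_Nm_N\to0$, our distribution has unbounded support and depends on the schedule. For one hidden layer, [13] handles small steps with a fixed bounded distribution. We do not prove that refinement for deep networks.

## 5 Conclusions and Research Outlook

Depth does not make GD from He initialization universally consistent. Hidden neurons may switch during the first $O(\log m)$ steps, but their Gaussian initial values keep all of them away from zero. The remaining motion, summed over infinite time, is too small to close that gap.

Bounded distributions with $\eta m\to0$ remain open, as do step sizes adapted to the data so that $\kappa$ lies outside our interval. Other open cases are the nonsmooth hinge loss, stochastic or adaptive optimizers, and i.i.d. samples with $m\gg N$.

## Supplementary Material

### A. Proof of Theorem 1

We analyze the *reference iteration* (3), which is defined whether or not (2) holds. At the end we verify (2) for all $t$, so that it coincides with GD. Throughout, $m$ is sufficiently large.

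#### A.1 Preliminaries

By decreasing $\tau$ slightly, assume $\tau<1$. Fix $\lambda$ with $\lambda_0<\lambda<2^{-2\tau/(2\tau-1)}$, and put $T=\lceil\tau\ln m/\ln(1/\lambda)\rceil$. Then
$$
\lambda<\tfrac14,\qquad \lambda m^{-\tau}\le\lambda^T\le m^{-\tau},\qquad 2^T\le m^{\tau-1/2-c}. \tag{4}
$$
For $\Xi\ge3$, separating the first $O(\ln\Xi)$ factors gives $\prod_{t\ge0}(1+\Xi2^{-t})\le e^{C\ln^2\Xi}$. Hence
$$
\Xi\prec1\quad\Longrightarrow\quad\prod_{t\ge0}(1+\Xi2^{-t})\prec1. \tag{5}
$$

Taking difference quotients of $\ell'$ gives weights $w_n\in[0,1]$ with
$$
\nabla R(p,q)-\nabla R(p',q')=\begin{pmatrix}\overline{wx^2}&\overline{wx}\\ \overline{wx}&\overline w\end{pmatrix}\binom{p-p'}{q-q'}. \tag{6}
$$
Here $\overline{wx}\le B\,\overline{wx^2}$ and $S\ge B^{-2}$. So $\eta\le C/m$, and $\eta$ times any entry of the matrix is at most $C/m$. In case 1, $w_n=1$. In case 2, $w_n\to1$ uniformly as both points approach the origin.

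Stack the layers into vectors indexed by all $Lm+1$ neurons, and let $*$ be the output index. Let $P_k$ project onto layer $k$. Let $A$ have $W_2,\dots,W_K$ on its first block subdiagonal, and let $D$ collect the gates. Since $AD$ is nilpotent, we may define
$$
G(A,D)=(I-AD)^{-1}=\sum_{a=0}^L(AD)^a .
$$
With $G=G(A,D)$, we have $v=Gb$ and $\delta=G^\top\mathbf e_*$.

For two parameter vectors, write $\sigma(u)-\sigma(u')=\hat D(u-u')$. Here $\hat D$ is diagonal, has entries in $[0,1]$, and equals the common gate wherever the two gates agree. Subtracting the recursions for $u$ and $u'$ gives
$$
u-u'=G(A,\hat D)f,\qquad f_k=(W_k-W_k')s'_{k-1}. \tag{7}
$$
For consecutive iterates, with $G^t=G(A^t,D^t)$, this becomes
$$
u^{t+1}-u^t=-\sum_k\gamma_k\,G(A^{t+1},\hat D)P_k(G^t)^\top\mathbf e_*,\qquad \gamma_k=g_t\|s^t_{k-1}\|^2+h_t\langle s^t_{k-1},z^t_{k-1}\rangle. \tag{8}
$$

#### A.2 The Initialization

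**Lemma 2.** *With probability at least $1-2/B^2-o(1)$, the following event $\mathcal E$ holds.*

- *(E1) $\|A^0\|\le3$ and $|p^0|\le B$.*
- *(E2) For $1\le k\le L$, both $\|s_k^0\|^2/m$ and $\|\delta_k^0\|^2$ are within $m^{-1/4}$ of $1$.*
- *(E3) For every $\omega\ge m^{-1/2}$, at most $4Lm\omega$ hidden neurons have $|u_i^0|\le\omega$.*
- *(E4) All off-diagonal entries of $H^0=G^0A^0$ and of each $G^0P_k(G^0)^\top$ are at most $m^{-1/2}\ln m$ in absolute value.*

*Proof.* (E1) follows from the standard Gaussian operator norm bound and $\mathbb E(p^0)^2=2$.

For (E2) and (E4), we use the sign symmetrization of Hanin and Nica [14]. Draw He weights $\tilde W$ and independent uniform signs $\xi$. Put $D=\operatorname{diag}(\mathbb I\{\xi=1\})$, $\tilde u_1=\tilde W_1$, and $\tilde u_k=\tilde W_kD_{k-1}\tilde u_{k-1}$. Let $\Sigma_k=\operatorname{diag}(\xi_k\operatorname{sgn}\tilde u_k)$, with $\operatorname{sgn}0=1$ and $\Sigma_0=\Sigma_K=1$.

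The hidden signs $\Sigma_k$ are uniform and independent of $\tilde W$. Hence $W_k=\Sigma_k\tilde W_k\Sigma_{k-1}$ are He weights. Their gates equal $D$ almost surely unless some $D_k=0$, which has probability at most $L2^{-m}$. Conjugation by signs preserves the quantities in (E2) and (E4). We may therefore compute them with gates independent of the weights.

Each layer then multiplies the squared forward or backward norm by an average of $m$ i.i.d. variables of mean $1$ and variance $5$. The quantity $\|s_1^0\|^2/m$ is itself such an average. Chebyshev's inequality gives (E2).

Since $G^0=I+H^0D$, for (E4) it suffices to treat $H^0$ and $H^0DP_k(H^0)^\top$. Consider an entry $(i,j)$ with $i\ne j$ and $i$ in a layer no earlier than $j$. It is the inner product of row $i$ of $A^0$ with a vector independent of that row. This vector has norm at most $C$ whenever the rest of $A^0$ has norm at most $3$. Gaussian tails and a union bound give (E4), since the remaining entries vanish or follow by symmetry.

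Finally, given earlier layers satisfying the forward bounds in (E2), the entries of $u_k^0$ are i.i.d. Gaussians of variance at least $1$. Chernoff bounds at dyadic scales give (E3). ∎

For $\omega\ge m^{-1/2}$, call a pair $(A,D)$ *$\omega$-close* if $\|A-A^0\|\le m^{-1/2}\ln m$, the matrix $D$ is diagonal with entries in $[0,1]$, and $D_{ii}=D^0_{ii}$ for every hidden neuron with $|u_i^0|>\omega$.

**Lemma 3.** *On $\mathcal E$, let $G=G(A,D)$ and $\tilde G=G(\tilde A,\tilde D)$ come from $\omega$-close pairs. Then $\|G\|\le C$ and $\|G^\top\mathbf e_*-\delta^0\|\le C\sqrt\omega\ln m$. All off-diagonal entries of $G$, $GA$, and $\tilde GP_kG^\top$ are at most $C\omega\ln^2m$ in absolute value.*

*Proof.* These matrices are polynomials of bounded degree in matrices of bounded norm. Replacing $A,\tilde A$ by $A^0$ changes them by $O(m^{-1/2}\ln m)$ in norm, so assume $A=\tilde A=A^0$. With $E=D-D^0$,
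$$
G=\sum_{a=0}^L(H^0E)^aG^0=G^0+H^0EG .
$$
By (E3), $E$ and $\tilde D-D^0$ are supported on a common set $\mathcal I$ of at most $Cm\omega$ neurons. By (E4), $\|\mathbf e_*^\top H^0E\|\le C\sqrt\omega\ln m$. This proves the bound on $G^\top\mathbf e_*$.

Expand entry $(i,j)$ of $GA$ or $\tilde GP_kG^\top$. It is a bounded sum of entries of products of principal submatrices on $\mathcal I\cup\{i,j\}$. Each factor has bounded norm and off-diagonal entries at most $\beta=m^{-1/2}\ln m$. Split every factor into its diagonal and off-diagonal parts.

A product with no off-diagonal part contributes nothing when $i\ne j$. A product with one contributes $O(\beta)$. A product with two or more contributes $O(m\omega\beta^2)$, by Cauchy–Schwarz applied to a row of the first such part and a column of the last. The claim for $G$ follows from $G=I+GAD$. ∎

Suppose that $\omega\prec m^{-1/2}$ and that $s,s'$ lie within distance $C$ of $s^0$. Lemma 3 and (E2) then give
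$$
\sum_k\langle s_{k-1},s'_{k-1}\rangle\,(\tilde GP_kG^\top)_{**}=Lm\big(1+O_\prec(m^{-1/4})\big). \tag{9}
$$
When this applies to (8) and $\|v^t\|\le m^{-1/2}$, we obtain
$$
|\gamma_k|\le C(m|g_t|+|h_t|),\qquad p^{t+1}-p^t=-(1+o(1))Lm\,g_t+O(|h_t|). \tag{10}
$$

#### A.3 The First $T$ Steps

**Lemma 4.** *On $\mathcal E$, for all $t\le T$:*

- *(a) $|p^t-p^\star|\le C\lambda^t$ and $|g_t|+|h_t|\le C\lambda^t/m$.*
- *(b) $\|W_k^t-W_k^0\|\le Cm^{-1/2}$, $\|s^t-s^0\|\le C$, and $\|b^t\|+\|v^t\|\le C/m$.*
- *(c) $|u_i^t-u_i^0|\prec m^{-1/2}$ for every hidden neuron $i$.*

*Proof.* The claims hold at $t=0$. Assume them through time $t<T$. Summing (3) and using (7) and $v=Gb$ gives (b) at time $t+1$.

For (c), treat the layers at time $t+1$ in increasing order. Let $\omega$ be the maximum of $m^{-1/2}$ and all displacements $|u_i^r-u_i^0|$ treated so far. The rows of $G(A^{t+1},\hat D)$ in layer $k$ involve $\hat D$ only in earlier layers. For those rows, we may replace the rest of $\hat D$ by $D^0$ and obtain an $\omega$-close pair.

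Since $|\gamma_k|\le C\lambda^t$, Lemma 3 and (8) show that treating one layer multiplies $\omega$ by at most $1+C\lambda^t\ln^2m$. By (5), the product over all times and layers is $\prec1$. This proves (c).

For (a), note that $|q^t-q^\star|\le2m^{-\tau}$ and $|h_t|\le m^{-\tau}$, because $\tau<1$. Equations (6) and (10) give
$$
|p^{t+1}-p^\star|\le\big|1-(\kappa+o(1))\vartheta_t\big|\,|p^t-p^\star|+C'm^{-\tau}.
$$
Here $C'$ does not depend on the induction constants, and $\vartheta_t\in[0,1]$ is the secant slope of $\partial_pR(\cdot,q^\star)/S$ between $p^\star$ and $p^t$.

In case 1, $\vartheta_t=1$ and the contraction factor is at most $\lambda$. In case 2, the same bound on the factor holds once $|p^t-p^\star|$ is below a small constant. Until then, $|p^t-p^\star|\le2B$ and monotonicity of $\partial_pR$ give $\vartheta_t\ge c$. The factor is then at most $1-c$, so this stage lasts a bounded number of steps.

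In both cases, $|p^{t+1}-p^\star|\le C(\lambda^{t+1}+m^{-\tau})$, with $C$ independent of the induction constants. Equations (4) and (6) complete (a). ∎

#### A.4 Anti-Concentration of Trained Pre-Activations

Call a run *regular at time $t$* if
$$
\#\{i\text{ hidden}:|u_i^t|\le\varepsilon\}\le2^tm\varepsilon\ln^3m\qquad\text{for all }0\le\varepsilon\le m^{-1/2}. \tag{11}
$$
For larger $\varepsilon$, the count is $\prec m\varepsilon$ on $\mathcal E$, by (E3) and Lemma 4(c).

Fix a hidden neuron $j$ in layer $k$. Write its initial incoming weights as $\zeta s^0_{k-1}/\|s^0_{k-1}\|^2$ plus an orthogonal vector, so that $\zeta=u_j^0$. We compare two runs whose initializations differ only in $\zeta$. Primes mark the second run.

**Lemma 5.** *Let $t_0\le T$. Suppose that both initializations lie in $\mathcal E$ and that $\Delta=|\zeta-\zeta'|\prec m^{-1/2}$. Suppose that at every time $t<t_0$, the first run is regular and neuron $j$ has the same gate in both runs. Then*
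$$
u_j^{t_0}-u_j'^{\,t_0}=(1+o(1))(\zeta-\zeta')+O_\prec(m^{-3/2}).
$$

*Proof.* Let $\mathcal M_t$ be the set of hidden neurons whose gates differ at some time $r\le t$, with $\mathcal M_{-1}$ empty. Thus $j\notin\mathcal M_{t_0-1}$. Define
$$
X_t=\|W_1^t-W_1'^t\|+\sqrt m\,\|A^t-A'^t\|,\qquad \mu_t=Lm(g_t-g_t'),
$$
$$
Z_t=\Delta+\frac1m+\sum_{r<t}\lambda^r\Big(X_r+\frac{|\mathcal M_r|}{\sqrt m}\Big).
$$
We have $X_0\le C\Delta$, and (7) gives $\|u^t-u'^t\|\le CX_t$. Together with Lemma 4, this shows that all pairs below are $\omega$-close to the first initialization for some $\omega\prec m^{-1/2}$. All bounds below are uniform in $t\le t_0$.

*Step 1: the difference of the runs.* From $\delta=DA^\top\delta+\mathbf e_*$, we obtain
$$
\delta^r-\delta'^r=(G^r)^\top\big[\chi_r+D^r(A^r-A'^r)^\top\delta'^r\big],\qquad \chi_r=(D^r-D'^r)(G'^rA'^r)^\top\mathbf e_* .
$$
The vector $\chi_r$ is supported on $\mathcal M_r$, and Lemma 3 gives $\|\chi_r\|_1\prec|\mathcal M_r|/\sqrt m$. The other term in brackets has norm at most $CX_r/\sqrt m$. Subtracting the updates (3) gives, for each layer $l$,
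$$
W_l^t-W_l'^t=W_l^0-W_l'^0-\sum_{r<t}\big((G^r)^\top\psi_r\big)_l\,(s^r_{l-1})^\top+E_l^t, \tag{12}
$$
where $\psi_r=(g_r-g_r')\mathbf e_*+g_r'\chi_r$.

The remainder $E_l^t$ collects the other term in brackets, the differences $s^r-s'^r$, and the terms containing $h_r$ or $h'_r$. By Lemma 4, step $r$ contributes at most $C(\lambda^rX_r/m+m^{-2})$ to its norm. Hence $\|E_l^t\|\prec Z_t/m$.

Substitute (12) into (7), and write $\hat G=G(A^t,\hat D)$. Up to a vector of norm $\prec Z_t/\sqrt m$,
$$
u^t-u'^t=(1+o(1))(\zeta-\zeta')\hat G\mathbf e_j-\sum_{r<t}\sum_l\langle s^r_{l-1},s'^t_{l-1}\rangle\,\hat GP_l(G^r)^\top\psi_r . \tag{13}
$$

*Step 2: the output coordinate.* By (9) and (13),
$$
p^t-p'^t=-\sum_{r<t}\big(1+O_\prec(m^{-1/4})\big)\mu_r+O_\prec(Z_t).
$$
By (6) and Lemma 4(b), $\mu_t=\kappa\vartheta(p^t-p'^t)+O(1/m)$ for some $\vartheta\in[0,1]$. The partial sums $Y_t=\sum_{r<t}\mu_r$ therefore satisfy
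$$
Y_{t+1}=(1-\kappa\vartheta)Y_t+O_\prec\Big(Z_t+m^{-1/4}\max_{r\le t}|Y_r|\Big).
$$
Now $|1-\kappa\vartheta|\le1$, $T\prec1$, and $Z_t$ is nondecreasing. Summing and absorbing the last term gives $|\mu_r|\prec Z_t$ for $r\le t$. Thus $\sum_{r<t}\|\psi_r\|_1\prec Z_t/m$, and (12) yields $X_t\prec Z_t$.

*Step 3: the hidden coordinates.* Let $i\notin\mathcal M_{t-1}$ be hidden. It lies outside the support of each $\psi_r$ with $r<t$, so only off-diagonal entries enter the double sum in (13). Since $\hat G_{jj}=1$, Lemma 3 gives
$$
u_i^t-u_i'^t=\mathbb I\{i=j\}(1+o(1))(\zeta-\zeta')+O_\prec(Z_t/\sqrt m). \tag{14}
$$

*Step 4: counting gate differences.* A neuron that enters $\mathcal M_t$ at a time $t<t_0$ is not $j$. It satisfies $|u_i^t|\le|u_i^t-u_i'^t|\prec Z_t/\sqrt m$. Regularity bounds the number of such neurons, and summing over times gives $|\mathcal M_t|\prec2^t\sqrt m\,Z_t$.

Combining this with Step 2, we have $Z_{t+1}\le(1+\Xi(2\lambda)^t)Z_t$ for $t<t_0$, where $\Xi\prec1$. Since $2\lambda<1/2$, (5) gives $Z_{t_0}\prec\Delta+1/m$. Apply (14) with $i=j$ and $t=t_0$. ∎

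The next argument varies one random coordinate at a time, in the spirit of Wegner's estimate [15].

**Lemma 6.** *The probability that $\mathcal E$ holds and the run is irregular at some time $t\le T$ is $O(1/\ln m)$.*

*Proof.* Let $\mathcal E_t$ be the event that $\mathcal E$ holds and the run is regular before time $t$. Put $\rho_t=(2^tm\ln^3m)^{-1}$. By (4),
$$
\rho_t\ge\rho_T\ge m^{-1/2-\tau+c}\ge m^{-3/2+c}. \tag{15}
$$
Fix a hidden neuron $j$ and $\varepsilon\in[\rho_t,2m^{-1/2}]$. Condition on everything except $\zeta$. If $\mathcal E$ is still possible, then $\zeta$ is Gaussian with variance at least $1$.

Consider the values of $\zeta$ for which $\mathcal E_t$ holds and $|u_j^t|\le\varepsilon$. By Lemma 4(c), they satisfy $|\zeta|\prec m^{-1/2}$. Sort them into at most $2^t$ classes according to the gates of $j$ at times $0,\dots,t-1$. By Lemma 5 and (15), each class has diameter at most $5\varepsilon$. Therefore
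$$
\mathbb P\big(\mathcal E_t,\ |u_j^t|\le\varepsilon\big)\le5\cdot2^t\varepsilon .
$$

Sum over $j$ and apply Markov's inequality. The probability that $\mathcal E_t$ holds and the count in (11) exceeds half its allowed value is at most $C/\ln^3m$. Take a union bound over the $O(\ln m)$ scales $\varepsilon=2^a\rho_t$, with integers $a\ge0$, and over the $O(\ln m)$ times.

Outside the resulting event, the count at scale $\rho_t$ is at most $1/2$ and hence zero. Rounding any other $\varepsilon$ up to the grid proves (11). ∎

#### A.5 All Later Steps

Assume $\mathcal E$ and regularity through time $T$. Then $|u_i^t|\ge\rho_T$ for every hidden $i$ and every $t\le T$. Put
$$
\alpha_t=\partial_pR(p^t,q^t)/S,\qquad V_t=|q^t-q^\star|+c_1|\alpha_t|,
$$
where $c_1>0$ is a small constant. Lemma 4 gives $V_T\le Cm^{-\tau}$. We prove by induction that, for all $t\ge T$,
$$
D^{t+1}=D^T,\qquad V_{t+1}\le V_t-c\,(m|g_t|+|h_t|). \tag{16}
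$$

*The gates do not change.* Suppose that (16) holds before time $t$. The function $\partial_pR(\cdot,q^\star)/S$ is monotone and has slope at least $1/2$ near $p^\star$. Hence $|p^t-p^\star|\le CV_t\le Cm^{-\tau}$. Using (6) for step $t$ and (16) for the earlier steps,
$$
\sum_{r=T}^{t}(m|g_r|+|h_r|)\le Cm^{-\tau}. \tag{17}
$$
By (3), through time $t+1$ we have $\|b\|+\|v\|\le Cm^{-\tau}\le m^{-1/2}$ and $\|W_k-W_k^T\|\le Cm^{-1/2-\tau}$.

Apply (8) and Lemma 3 one layer at a time, using that the gates of the earlier layers still agree with $D^T$. Summing over the steps gives, uniformly in $t$,
$$
|u_i^{t+1}-u_i^T|\prec m^{-1/2-\tau}.
$$
By (15), this is less than $\rho_T/2$. So $D^{t+1}=D^T$.

*The potential decreases.* Since the gates are unchanged,
$$
v^{t+1}-v^t=G^{t+1}\big[(A^{t+1}-A^t)D^Tv^t+b^{t+1}-b^t\big].
$$
Its output coordinate is $q^{t+1}-q^t=-(K+o(1))h_t+O(|g_t|)$.

Eliminating $p^t-p^\star$ from (6) gives
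$$
h_t=O(|g_t|)+\beta_t,\qquad \beta_t=\eta\nu_t(q^t-q^\star),
$$
where $\nu_t=\overline w-(\overline{wx})^2/\overline{wx^2}\in[0,1]$. Since $\eta\le C/m$, it follows that
$$
|q^{t+1}-q^\star|\le|q^t-q^\star|-|\beta_t|+C|g_t| .
$$
At these iterates, $w_n=1+o(1)$. Equations (6) and (10) give $\alpha_{t+1}-\alpha_t=-(1+o(1))Lm\,g_t+O(|\beta_t|)$. Because $Lm\,g_t=\kappa\alpha_t$ and $\kappa\le5/4$,
$$
|\alpha_{t+1}|\le|\alpha_t|-\tfrac12Lm|g_t|+C|\beta_t| .
$$
The constants in the last two inequalities do not depend on $c_1$. Adding them with $c_1$ small proves (16).

*Conclusion.* By (3),
$$
v^t=G^tb^t=-\sum_{r<t}h_r\,G^t(G^r)^\top\mathbf e_* .
$$
Lemmas 3 and 4 and (17) give $|v_i^t|\prec m^{-1/2-\tau}$ for all hidden $i$ and all $t$. Meanwhile $|u_i^t|\ge\rho_T/2$. By (15), condition (2) always holds. Lemma 1 now shows that the reference iteration is GD and that every iterate is affine on $[1/B,\infty)$.

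By (17), the parameters converge and $\nabla R$ vanishes at the limit. Since $R$ is convex, the limiting loss is $\min R$. Condition (2) is strict at the limit, so all nearby networks are also affine on the data. The limit is therefore a local minimum.

The failure probability is at most $2/B^2+o(1)$. The hypotheses remain true when $B$ is replaced by any larger constant, so the failure probability is $o(1)$. ∎

### B. Proof of Theorem 2

Fix an integer $J\ge1/\epsilon$. Under the distribution $Q_a$, let $x$ be uniform on $[a,2a]$. Cut this interval into $4J$ equal cells, and label them by repeating the pattern $+,-,-,+$. Then
$$
\mathbb Ey=\mathbb Exy=0,\qquad\mathbb Ex^2=\tfrac73a^2,
$$
and $|\mathbb E[y\,\mathbb I\{x\in I\}]|\le1/(2J)$ for every interval $I$.

Consequently, under any mixture of the $Q_a$, a classifier that is constant on each of $M$ intervals partitioning the support has error at least $\frac12-\frac M{4J}$. In particular, a network that is affine on the support has $P_e\ge\frac12-\epsilon$.

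If $\limsup\eta_Nm_N>0$, first restrict to a subsequence on which $\eta_Nm_N$ is bounded below. If the widths are bounded along a further subsequence, then so is the number of linear pieces of the network. In that case $Q_1$ with large $J$ proves the claim.

Otherwise, pass to a subsequence on which $m_N\to\infty$ and $S_N=1/(L\eta_Nm_N)$ converges in $(0,\infty]$. Put $\tau=\frac12+\frac\epsilon4$, so that $N^{-1/2}=o(m_N^{-\tau})$. By Theorem 1, it suffices to find a noiseless mixture, with inputs bounded away from zero, such that along a subsequence
$$
\overline{x^2}/S_N\to1\ \text{in probability},\qquad |p^\star|+|q^\star|=O_{\mathbb P}(N^{-1/2}). \tag{18}
$$

*Finite limit.* Use $Q_a$ with $\frac73a^2=\lim S_N$. The law of large numbers gives the first part of (18). For any admissible loss,
$$
\nabla R(0,0)=\ell'(0)\,(\overline{xy},\overline y)=O_{\mathbb P}(N^{-1/2}).
$$
With probability tending to one, the convex function $R$ is uniformly strongly convex on a fixed neighborhood of the origin. This gives the second part of (18), and case 2 of Theorem 1 applies.

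*Infinite limit.* Here the loss is the squared loss. Set $a_0=N_0=1$. For $k\ge1$, put $\pi_k=4^{-k}/N_{k-1}$. Choose $N_k$ in the subsequence, and then $a_k$, so that
$$
N_k\ge k/\pi_k,\qquad S_{N_k}\ge10k\,a_{k-1}^2,\qquad \tfrac73\pi_ka_k^2=S_{N_k}.
$$
Let $\pi_0=1-\sum_{k\ge1}\pi_k$, and use the mixture $\sum_{k\ge0}\pi_kQ_{a_k}$. Since $a_k>2a_{k-1}$, the components have disjoint supports and the Bayes error is zero.

Take $N=N_k$. The probability that some sample comes from a component beyond $k$ is at most $\sum_{l>k}4^{-l}$, which tends to zero. Conditioned on the complement, the sample is i.i.d. from the truncated mixture. Under that law, $\mathbb Ey=\mathbb Exy=0$ and
$$
\mathbb Ex^2=(1+o(1))S_N,\qquad \mathbb Ex^4\le CS_N^2/\pi_k,\qquad(\mathbb Ex)^2\le C(a_{k-1}^2+\pi_k^2a_k^2)=o(S_N).
$$
Since $N\pi_k\ge k$, the empirical second-moment matrix of $(x/\sqrt{S_N},1)$ tends to the identity in probability. Its empirical correlations with $y$ are $O_{\mathbb P}(N^{-1/2})$. The normal equations give (18), and case 1 of Theorem 1 applies. ∎
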